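\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eop}{\hfill$\square$\par}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{rmk}[theo]{Remark}
\newtheorem{assp}[theo]{Assumption}

\begin{document}

\title{\Large\bf Short Proofs of Lipschitz Estimates, Global Well-posedness and Convergence for Score-based Generative Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of the score estimates of Mooney, Wang, Xin and Yu, and of their well-posedness and convergence theorems. \textit{For smooth data}, the local Lipschitz estimate that holds for all times follows from two Gaussian integrals and Jensen's inequality. The constants improve, and $n\log n$ becomes $n$. We also correct the centering in the original statement. \textit{For data on a compact manifold with boundary}, the almost everywhere $O(1/t)$ bound follows from two contractions towards the nearest data point, with no analysis of focal points and no separate treatment of the boundary. Convergence of the sampler is proved without stochastic calculus, with an error linear in the dimension.
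\end{abstract}

\section{Introduction}
A score-based generative model \cite{Song} adds noise to data by a diffusion and produces samples by running the diffusion backwards \cite{And}. The backward drift contains the score, the gradient of the logarithm of the forward density. Bounds on the score and its derivatives are therefore the usual route to solving and discretizing the backward equation.

Mooney, Wang, Xin and Yu \cite{MWXY} proved three such bounds, which they present together as their main results.\footnote{All numbers and statements quoted from \cite{MWXY} refer to the arXiv version of May 2024.} The first (their Theorem 3.1) is uniform in space but may last only a finite time. The second (Theorem 3.6) is local in space and holds for all times. It yields the global well-posedness and convergence of their title (Theorems 3.9 and 4.4), and we regard it as the main theorem. The third (Theorem 3.11) is its counterpart for data on a manifold with boundary.

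\textbf{The aim here} is a simpler proof of the main theorem. The same device simplifies the manifold theorem, and we prove all five results just named. None of these proofs uses a result of \cite{MWXY}.

\paragraph{Related work}
For the second and third bounds, the only earlier proofs we know are those of \cite{MWXY}. Uniform bounds under a stronger tail hypothesis appear in \cite{WW}. Polyanskiy and Wu \cite{PW} prove linear growth of the score, with constants that blow up as the noise vanishes. Bounding a posterior moment by applying Jensen's inequality to an exponential moment is a familiar idea in empirical Bayes theory \cite{JZ}. For data on manifolds, expansions of the Hessian are known in a tubular neighborhood \cite{CLY} and within distance $O(\sqrt t)$ of a boundary or corner \cite{BD}. Our geometric lemma is a form of the classical fact that the cut locus of a closed set is null (see \cite{KS} for finer results), and its proof is a measure contraction argument in the sense of \cite{Ohta}.

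The first bound already has a short proof from the Brascamp--Lieb inequality \cite{BL}; see \cite[Theorem 1.3]{BP}. We derive it from Pr\'ekopa's theorem \cite{Pre}, whose classical proof we include, and claim no new idea there. Convergence under finite Fisher information is due to Conforti, Durmus and Gentiloni Silveri \cite{CDG}, who treat a slightly different scheme by It\^o calculus and Girsanov's theorem. Our argument combines their use of Fisher information with a discrete entropy computation in the spirit of Reeves and Pfister \cite{RP}.

\textbf{The simplifications are as follows.}
\begin{itemize}
\item The original proof of the local estimate cuts each moment integral at a radius, estimates Gaussian tails by comparing balls with cubes, and tunes the radius. Here one exponential moment is bounded directly, and nothing is cut.
\item The original proof for manifolds sorts nearest points into three types, places the focal points on Lipschitz graphs, and sums over shells adapted to each type. Here one volume comparison and one change of variables cover all types.
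\item The convergence proof needs neither a Hessian bound at positive times nor the error analysis of \cite{CLL}.
\end{itemize}

Section \ref{sec:pre} fixes the setting. Section \ref{sec:hess} states the three bounds, and Section \ref{sec:conv} treats the backward process. The proofs are in Appendix \ref{app:proofs}. Appendix \ref{app:ex} shows that our changes to the printed statements are necessary.

\section{Preliminaries}\label{sec:pre}
\subsection{Background and Setting}
The forward process in $\R^n$ is $dX_t=-\frac12X_t\,dt+dW_t$ with $X_0\sim p_0$. Its density is $p_t=p(t,\cdot)$. The backward process is
\begin{equation}\label{back}
d\tilde X_{t}=\Big(\tfrac12\tilde X_{t}+\nabla\log p(T-t,\tilde X_{t})\Big)dt+d\tilde W_{t},\qquad 0\le t\le T.
\end{equation}
Let $\gamma_n$ be the standard Gaussian law, $h=T/N$ and $t_k=kh$. Given an approximate score $s$, the exponential integrator starts from $\hat x_N\sim\gamma_n$ and sets
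\begin{equation}\label{scheme}
\hat x_{k-1}=e^{h/2}\hat x_k+2(e^{h/2}-1)\,s(t_k,\hat x_k)+\sqrt{e^h-1}\,\mu_k,
\end{equation}
with independent $\mu_k\sim\gamma_n$. The law of the output $\hat x_0$ is denoted by $\hat q_T$.

\begin{assp}\label{a:score}
$\sum_{k=1}^Nh\,\E|s(t_k,X_{t_k})-\nabla\log p(t_k,X_{t_k})|^2\le T\epsilon_0^2$.
\end{assp}

\subsection{Foundational Ideas based on Posterior Moments}
As in \cite{MWXY}, put $q=-\log p-|x|^2/2$ and $\pi_0(dy)=e^{|y|^2/2}p_0(dy)$. When $p_0$ has a positive density, $\pi_0=e^{-g}dy$ with $g=q(0,\cdot)$. Define
\[
\bar p(t,x)=e^{-\bar q(t,x)}=(2\pi t)^{-n/2}\int e^{-|x-y|^2/2t}\,\pi_0(dy).
\]
This function is finite and smooth for $0<t<1$. The Gaussian transition density of $X_t$ gives
\begin{equation}\label{transform}
q(t,x)=\bar q(1-e^{-t},e^{-t/2}x).
\end{equation}

Fix $(t,x)$. Let $Y$ have the \emph{posterior} law, proportional to $e^{-|x-y|^2/2t}\pi_0(dy)$, and write $\av{\cdot}$ for its expectation. Differentiating the kernel gives
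\begin{equation}\label{kernel}
\nabla\bar q=\frac{x-\av Y}{t},\qquad D^2\bar q=\frac{I_n}{t}-\frac{\Cov(Y)}{t^2}.
\end{equation}
For smooth data we can differentiate $g$ instead. Write $Y=x+\sqrt tZ$ and $G=g(x+\sqrt tz)$. Then $\bar p=\int e^{-G}d\gamma_n(z)$, and $Z$ has law $e^{-G}\gamma_n/\bar p$. For derivatives $\partial,\partial'$ in $t$ or $x$, taken at fixed $z$,
\begin{equation}\label{data}
\partial\bar q=\av{\partial G},\qquad \partial\partial'\bar q=\av{\partial\partial'G}-\Cov(\partial G,\partial'G).
\end{equation}
In both settings we therefore need a posterior moment. We bound an \emph{exponential} moment, because it is a ratio of two integrals of the same form. For smooth data the following tail condition controls the numerator.

\begin{assp}\label{a:tail}
There are $x_0\in\R^n$, $\alpha_1\ge0$ and $\alpha_2\in[0,1)$ such that
\[
g(y)-g(x_0)\ge-\frac{\alpha_2}{2}|y-x_0|^2-\alpha_1\qquad\text{for all }y\in\R^n.
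\]
\end{assp}

\paragraph{General notations}
We set $a=1-\alpha_2$ and $M_2=\E|X_0|^2$. The spectral norm is $\|\cdot\|$, and $\preceq$ is the order on symmetric matrices.

\section{Hessian Bounds of the Score Potential Function}\label{sec:hess}
\subsection{Uniform Estimate in Finite Time}
\begin{theo}[{\cite[Theorem 3.1]{MWXY}}]\label{t:finite}
Let $g\in C^2(\R^n)$ and $t\ge0$.

(1) If $D^2g\preceq M_1I_n$, then $D^2q(t,\cdot)\preceq e^{-t}M_1I_n$.

(2) If $D^2g\succeq-M_0I_n$ with $M_0\ge0$, and $M_0(1-e^{-t})<1$, then
\[
D^2q(t,\cdot)\succeq-\frac{M_0}{e^t-M_0(e^t-1)}I_n.
\]
\end{theo}
See Section \ref{p:finite} for the proof.

\subsection{Local Estimate}
For $\beta_1>0$, $\beta_2\ge0$ and $v\in\R^n$, define
\begin{align*}
K(v)&=\frac n2\log\frac{4(1+2\beta_1)}{a}+\alpha_1+\frac{\beta_2^2}{2\beta_1}+\Big(\beta_1+\frac{\alpha_2}{a}\Big)|v|^2,\\
\rho(v)&=|v|+\sqrt{8(K(v)+1)/a}.
\end{align*}
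With the other parameters fixed, $\rho(v)=O(\sqrt n+|v|)$.

\begin{theo}[Main theorem; compare {\cite[Theorem 3.6]{MWXY}}]\label{t:local}
Let $0<t\le1$ and $x\in\R^n$.

(i) Let $g$ be locally Lipschitz and satisfy Assumption \ref{a:tail}, and suppose that $|\nabla g(y)|\le\beta_1|y-x_0|+\beta_2$ almost everywhere. Then
\[
|\nabla\bar q(t,x)|\le\beta_1\,\rho(x-x_0)+\beta_2.
\]

(ii) Let $g\in C^2$ with $\|D^2g\|\le L$, and put $b=\nabla g(x_0)$. Suppose that $g(y)-b\cdot y$ satisfies Assumption \ref{a:tail} at $x_0$. Take $\beta_1=L$, $\beta_2=0$ and $\rho=\rho(x-x_0-tb)$. Then
\begin{align*}
\|D^2\bar q(t,x)\|&\le L+L^2\rho^2,\\
|\partial_t\nabla\bar q(t,x)|&\le\frac{L\rho+L^2\rho^3}{2\sqrt t}+|b|\,(L+L^2\rho^2).
\end{align*}
\end{theo}
See Section \ref{p:local} for the proof. At $t=0$ the spatial bounds follow from the hypotheses. If $\beta_1=0$, then \eqref{data} gives $|\nabla\bar q|\le\beta_2$ directly.

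\begin{rmk}[The original constants]\label{r:const}\upshape
The bounds of \cite{MWXY} are expressed through $\Gamma=\max\{C_n,\ C_{\beta_1,\alpha_2}\max(|v|,1)\}$, where
\begin{align*}
C_n^2&=4\Big((n+3)\log\frac{2(1+4\beta_1)}{\sqrt a}+4n\log n+\alpha_1+1+\frac{\beta_2^2}{\beta_1}\Big),\\
C_{\beta_1,\alpha_2}&=3\sqrt{\beta_1}+1+6\alpha_2/\sqrt a.
\end{align*}
Term by term, $8(K(0)+1)\le2C_n^2$. Since $\alpha_2/a=\alpha_2+\alpha_2^2/a$, we also have $1+8\beta_1+8\alpha_2/a\le C_{\beta_1,\alpha_2}^2$. Hence
\[
a\rho(v)^2\le2\big(|v|^2+8(K(v)+1)\big)\le6\Gamma^2.
\]
Apart from the term containing $|b|$, our three bounds are therefore at most
\[
\frac{\sqrt6\,\beta_1}{\sqrt a}\Gamma+\beta_2,\qquad\frac{6L^2+L}{a}\Gamma^2,\qquad\frac{8L^2+2L}{\sqrt t\,a^{3/2}}\Gamma^3.
\]
The original has $3$, $10$ and $48$ in place of $\sqrt6$, $6$ and $8$.
\end{rmk}

\begin{rmk}[Centering]\label{r:center}\upshape
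The computation in \cite{MWXY} is made for $x_0=0$ in (i) and for $b=0$ in (ii). In those cases Remark \ref{r:const} recovers the printed inequalities. The passage to the general case needs three corrections, which Theorem \ref{t:local} includes. In (i), the tail condition is centered at $x_0$ rather than $0$. In (ii), the shift is $tb$ rather than $b$, and the time derivative has a term containing $|b|$. Without these corrections the inequalities are false; see Appendix \ref{app:ex}. If the tail condition is given at $0$, part (i) still applies with center $0$ and with $\beta_2+\beta_1|x_0|$ in place of $\beta_2$.
\end{rmk}

\subsection{Compactly Supported Data Distributions}
\begin{theo}[{\cite[Theorem 3.11]{MWXY}}]\label{t:manifold}
Let $D_0\subset\R^n$ be a compact $d$-dimensional $C^2$ submanifold with boundary, $1\le d\le n$. Suppose that $\pi_0$ lies between $\Lambda^{-1}$ and $\Lambda$ times the volume measure of $D_0$. For almost every $x\in\R^n$ there is $C_x=C(x,D_0,\Lambda)$ such that
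\[
\|D^2\bar q(t,x)\|\le C_x/t\qquad\text{for all }t>0.
\]
When $D_0$ is convex, there are no exceptional points.
\end{theo}
See Section \ref{p:manifold} for the proof, which also allows $D_0$ to have corners.

\section{Well-posedness and Convergence}\label{sec:conv}
\begin{theo}[{\cite[Theorem 3.9]{MWXY}}]\label{t:wp}
Let $g$ be locally Lipschitz and satisfy Assumption \ref{a:tail}, with $|\nabla g(y)|\le C(1+|y|)$. For every $T>0$ and every initial value, \eqref{back} has a unique strong solution on $[0,T]$.
\end{theo}
\textbf{Proof:} The drift is $-x/2-\nabla q(T-t,x)$, which is smooth for $t<T$. By \eqref{transform} and Theorem \ref{t:local}(i), its norm is at most $C'(1+|x|)$ uniformly in $t$. For each Brownian path, $\tilde X-\tilde W$ thus solves an ODE on $[0,T)$ whose right side is locally Lipschitz in space and grows linearly. Its solution is unique, depends only on the past of the path, and is bounded by Gronwall's inequality. Its derivative is then bounded too, so it extends continuously to $T$. \eop

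\begin{theo}[compare {\cite[Theorem 4.4]{MWXY}}]\label{t:conv}
Let $g\in C^2$, $\|D^2g\|\le L$ and $M_2<\infty$. Under Assumption \ref{a:score}, for all $T>0$ and $N\ge1$,
\[
\KL(p_0\|\hat q_T)\le\KL(p_T\|\gamma_n)+T\epsilon_0^2+\frac{n(1+L)\,T(1+T)}{N}.
\]
For $T\ge1$ the first term is at most $(M_2+n)e^{-T}$.
\end{theo}
See Section \ref{p:conv} for the proof.

\begin{rmk}\label{r:T}\upshape
The hypotheses of \cite[Theorem 4.4]{MWXY} imply ours. Its last term is $CL^6Tn(n\log n)^2/N$, with $C$ independent of $n$ and $L$. This term vanishes for $n=1$ or $L=0$, so we read it with $n\ge2$ and $L\ge1$. The first term is estimated in \cite{MWXY} for $T>1$. In this range Theorem \ref{t:conv} gives the original bound with $C=O(1+T)$. The discretization estimate in \cite{MWXY} is stated for $T\le1$, and Appendix \ref{app:ex} shows that $C$ must depend on $T$ in general.
\end{rmk}

\section{Conclusion}
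The two estimates of \cite{MWXY} that hold for all times each reduce to one exponential moment of the posterior. For smooth data it is bounded by a ratio of Gaussian integrals. On a manifold it is bounded by rescaling a chart.

\paragraph{Limitation}
Our proof of Theorem \ref{t:finite} avoids the viscosity solution theory used in \cite{MWXY}, but it is a classical argument. The new simplifications concern Theorems \ref{t:local} and \ref{t:manifold}. We do not revisit the sharpness examples of \cite{MWXY}.

\appendix
\section{Classical Facts on Entropy}\label{app:facts}
These facts are used only for Theorem \ref{t:conv}. Assume $M_2<\infty$, and set
\[
S_t=\nabla\log p(t,X_t),\qquad J(t)=\E|S_t|^2,\qquad H(t)=-\E\log p(t,X_t).
\]
De Bruijn's identity \cite{Stam,BGL}, written for the forward process, is
\begin{equation}\label{debruijn}
H'(t)=\tfrac12(J(t)-n),\qquad t>0.
\end{equation}
Next let $u>0$ and $r=e^{-u/2}$. Write $X_{t+u}=rX_t+\sqrt{1-r^2}\,\xi$, with $\xi\sim\gamma_n$ independent of $X_t$. If $J(t)<\infty$, differentiating either factor of the convolution gives
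\begin{equation}\label{cond}
\E[S_t\mid X_{t+u}]=rS_{t+u},\qquad\E[\xi\mid X_{t+u}]=-\sqrt{1-r^2}\,S_{t+u}.
\end{equation}
Thus $S_{t+u}=\E[rS_t-\sqrt{1-r^2}\,\xi\mid X_{t+u}]$. Jensen's inequality yields the Blachman--Stam inequality \cite{Stam,Bla}
\begin{equation}\label{stam}
J(t+u)\le e^{-u}J(t)+(1-e^{-u})n.
\end{equation}

\section{Proofs}\label{app:proofs}
\subsection{Proof of Theorem \ref{t:finite}}\label{p:finite}
By \eqref{transform} it suffices to treat $\bar q(t,\cdot)$ for $0<t<1$.

(1) For each $z$, the function $x\mapsto\exp(M_1|x|^2/2-g(x+\sqrt tz))$ is log-convex. By H\"older's inequality, so is its integral against $\gamma_n$. This says that $D^2\bar q\preceq M_1I_n$.

(2) Let $\tau=1-M_0t>0$. The function
\[
g(y)+\frac{|x-y|^2}{2t}+\frac{M_0|x|^2}{2\tau}=\Big(g(y)+\frac{M_0|y|^2}{2}\Big)+\frac{|x-\tau y|^2}{2t\tau}
\]
is convex in $(x,y)$ and strongly convex in $y$. Apply the operation $V\mapsto-\log\int e^{-V}dy_j$ to it for $j=1,\dots,n$ in turn. Strong convexity makes every integral finite, and the result is $\bar q+M_0|x|^2/2\tau$ plus a constant. Each step preserves convexity, so $D^2\bar q\succeq-(M_0/\tau)I_n$, as required.

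The preservation of convexity is Pr\'ekopa's theorem, and here is its standard proof (see \cite{Gar}). Let $V(v,y)$ be finite and convex, hence continuous, with $y\in\R$ and $F(v)=\int e^{-V(v,y)}dy<\infty$. Given $v_0,v_1$, let $y_i:(0,1)\to\R$ be the quantile function of the density $e^{-V(v_i,\cdot)}/F(v_i)$. It is an increasing $C^1$ bijection with $e^{-V(v_i,y_i)}y_i'=F(v_i)$. Put $(v_\lambda,y_\lambda)=(1-\lambda)(v_0,y_0)+\lambda(v_1,y_1)$. Convexity and $y_\lambda'\ge(y_0')^{1-\lambda}(y_1')^\lambda$ give
\[
F(v_\lambda)=\int_0^1e^{-V(v_\lambda,y_\lambda(u))}y_\lambda'(u)\,du\ge F(v_0)^{1-\lambda}F(v_1)^\lambda.
\]
\eop

\subsection{Proof of Theorem \ref{t:local}}\label{p:local}
After a translation and the addition of a constant, $x_0=0$ and $g(0)=0$. The hypotheses of (i) then place $g$ between two quadratics:
\[
-\frac{\alpha_2}{2}|y|^2-\alpha_1\le g(y)\le\frac{\beta_1}{2}|y|^2+\beta_2|y|\le\beta_1|y|^2+\frac{\beta_2^2}{2\beta_1}.
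\]

\textbf{Step 1: the exponential moment.} Use the lower quadratic with $|x+\sqrt tz|\le|x|+|z|$ and $\alpha_2|x||z|\le\frac a4|z|^2+\frac{\alpha_2^2}{a}|x|^2$. This gives
\begin{equation}\label{dom}
e^{-G-|z|^2/2}\le e^{\alpha_1+\alpha_2|x|^2/a}\,e^{-a|z|^2/4}.
\end{equation}
Integrating \eqref{dom} against $e^{a|z|^2/8}$, and then using the upper quadratic, we obtain
\begin{align*}
\int e^{a|z|^2/8}e^{-G}d\gamma_n&\le(4/a)^{n/2}\exp\Big(\alpha_1+\frac{\alpha_2|x|^2}{a}\Big),\\
\int e^{-G}d\gamma_n&\ge(1+2\beta_1t)^{-n/2}\exp\Big(-\frac{\beta_2^2}{2\beta_1}-\frac{\beta_1|x|^2}{1+2\beta_1t}\Big).
\end{align*}
Dividing gives $\av{e^{a|Z|^2/8}}\le e^{K(x)}$. Let $U=1+a|Z|^2/8$. Since $e^{\sqrt u}$ is convex for $u\ge1$, Jensen's inequality gives $\av{U^2}^{1/2}\le\log\av{e^U}\le K(x)+1$. Therefore
\begin{equation}\label{mom}
\av{|Z|^4}^{1/4}\le\rho(x)-|x|,\qquad\av{|Y|^4}^{1/4}\le\rho(x).
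\end{equation}

\textbf{Step 2: the derivatives.} The derivatives of $G$ used below grow at most polynomially in $z$, so \eqref{dom} justifies \eqref{data} by dominated convergence. Part (i) is now
\[
|\nabla\bar q|=|\av{\nabla g(Y)}|\le\beta_1\rho(x)+\beta_2.
\]
In (ii), suppose first that $b=0$. Then $|\nabla g(y)|\le L|y|$, so \eqref{mom} holds with $\beta_1=L$ and $\beta_2=0$. For a unit vector $e$, formula \eqref{data} reads
\begin{align*}
\partial_e^2\bar q&=\av{e\cdot D^2g(Y)e}-\Cov\big(e\cdot\nabla g(Y),\,e\cdot\nabla g(Y)\big),\\
2\sqrt t\,\partial_t\partial_e\bar q&=\av{e\cdot D^2g(Y)Z}-\Cov\big(e\cdot\nabla g(Y),\,Z\cdot\nabla g(Y)\big).
\end{align*}
By Cauchy--Schwarz and \eqref{mom}, the right sides have absolute values at most $L+L^2\rho^2$ and $L\rho+L^2\rho^3$.

For general $b$, apply this to $g(y)-b\cdot y$ and call the resulting potential $\bar q_0$. Completing the square in the heat kernel gives
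\begin{equation}\label{galileo}
\bar q(t,x)=\bar q_0(t,x-tb)+b\cdot x-t|b|^2/2.
\end{equation}
So $D^2\bar q=D^2\bar q_0$ and $\partial_t\nabla\bar q=\partial_t\nabla\bar q_0-(D^2\bar q_0)b$, with the right sides evaluated at $(t,x-tb)$. \eop

\subsection{Proof of Theorem \ref{t:manifold}}\label{p:manifold}
Call $x$ \emph{good} if there are $y_x\in D_0$ and $c>0$ such that
\begin{equation}\label{growth}
\phi(y):=|x-y|^2-|x-y_x|^2\ge c|y-y_x|^2\qquad\text{for all }y\in D_0.
\end{equation}
If $D_0$ is convex, every $x$ is good with $c=1$, because its nearest point $y_x$ satisfies $(x-y_x)\cdot(y-y_x)\le0$.

\textbf{Step 1: almost every point is good.} For each $z\in\R^n$ choose a nearest point $P(z)\in D_0$. Fix $0<\lambda<1$ and let
\[
\Phi(z)=\lambda z+(1-\lambda)P(z).
\]
For $y\in D_0$, the function $x\mapsto|x-y|^2-|x-P(z)|^2$ is affine. It is nonnegative at $z$ and equals $|y-P(z)|^2$ at $P(z)$. Hence $\Phi(z)$ is good, with $c=1-\lambda$.

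Adding $|z-P(z)|^2\le|z-P(z')|^2$ to the same inequality with $z,z'$ exchanged gives $(P(z)-P(z'))\cdot(z-z')\ge0$. Consequently
\[
|\Phi(z)-\Phi(z')|\ge\lambda|z-z'|.
\]
Let $B$ be any ball containing $D_0$. Then $\Phi(B)\subset B$, and $B$ is the image of $\Phi(B)$ under a $\lambda^{-1}$-Lipschitz map. So $\Phi(B)$ has outer measure at least $\lambda^n|B|$. The good set is measurable, since for each fixed $c$ it is closed. Letting $\lambda\to1$ shows that it has full measure in $B$.

\textbf{Step 2: the exponential moment at a good point.} Parametrize a neighborhood of $y_x$ in $D_0$ by a bi-Lipschitz $C^2$ map $\Psi:Q\to D_0$ with $\Psi(0)=y_x$. Here $Q\subset\R^d$ is a closed ball or half-ball centered at $0$ (at a corner, its intersection with further coordinate half-spaces). Put $f=\phi\circ\Psi$. By \eqref{growth} and Taylor's formula, there are $c',A>0$ such that
\[
f(u)\ge c'|u|^2,\qquad|f(u)-\nabla f(0)\cdot u|\le A|u|^2\qquad(u\in Q).
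\]
With $\theta=(2+4A/c')^{-1}$, it follows that
\[
f(\theta u)\le\theta\,\nabla f(0)\cdot u+A\theta^2|u|^2\le\theta\big(f(u)+2A|u|^2\big)\le\tfrac12f(u).
\]
Since $\theta Q\subset Q$, a change of variables gives
\begin{equation}\label{doubling}
\int_Qe^{-f(u)/4t}du\le\int_Qe^{-f(\theta u)/2t}du\le\theta^{-d}\int_Qe^{-f(u)/2t}du.
\end{equation}

By \eqref{growth}, $\phi\ge\eta$ outside $\Psi(Q)$ for some $\eta>0$. So the integral of $e^{-\phi/2t}d\pi_0$ outside $\Psi(Q)$ is at most $\pi_0(D_0)/\pi_0\{\phi<\eta\}$ times the integral inside. Thus $\int e^{-\phi/2t}d\pi_0$ is comparable to $\int_Qe^{-f/2t}du$, uniformly in $t>0$. Now \eqref{doubling} gives
\[
\av{e^{\phi(Y)/4t}}=\frac{\int e^{-\phi/4t}d\pi_0}{\int e^{-\phi/2t}d\pi_0}\le C=C(x,D_0,\Lambda).
\]
By \eqref{growth} and Jensen's inequality,
\[
\|\Cov(Y)\|\le\av{|Y-y_x|^2}\le(4t/c)\log C.
\]
The theorem follows from \eqref{kernel}. \eop

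\subsection{Proof of Theorem \ref{t:conv}}\label{p:conv}
Put $\bar J=n(1+L)$. Since $\nabla\log p_0$ grows at most linearly and $M_2<\infty$, integration by parts gives $J(0)=n+\E\Delta g(X_0)\le\bar J$. By \eqref{stam},
\begin{equation}\label{J}
J(t)\le\bar J,\qquad J(t+u)\le J(t)+u\bar J\qquad(t,u\ge0).
\end{equation}
Also $H(t)\le-\E\log p_0(X_t)$, and the right side tends to $H(0)$ as $t\to0$ because $\log p_0$ grows at most quadratically. Integrating \eqref{debruijn} therefore gives
\begin{equation}\label{H}
H(T)-H(0)+\frac{nT}{2}\le\frac12\int_0^TJ(t)\,dt.
\end{equation}

Set $v=\sqrt{1-e^{-h}}$, $w=2(e^{h/2}-1)/\sqrt{e^h-1}$ and $s_k=s(t_k,X_{t_k})$. Write $X_{t_k}=e^{-h/2}X_{t_{k-1}}+v\xi_k$ with $\xi_k\sim\gamma_n$. Factor the joint density of $(X_{t_k})_{k=0}^N$ forwards, and that of $(\hat x_k)_{k=0}^N$ backwards using \eqref{scheme}. All transition densities are Gaussian. The logarithm of the ratio of the two joint densities, evaluated at $(X_{t_k})$, is
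\[
\log\frac{p_0(X_0)}{\gamma_n(X_T)}+\frac12\sum_{k=1}^N\big(nh-|\xi_k|^2+|\xi_k+ws_k|^2\big).
\]
Its expectation bounds $\KL(p_0\|\hat q_T)$, since relative entropy decreases on passing to marginals. The first term has expectation $\KL(p_T\|\gamma_n)+H(T)-H(0)$. By \eqref{cond}, $\E[\xi_k\mid X_{t_k}]=-vS_{t_k}$. Completing the square and using \eqref{H}, we get
\begin{align*}
\KL(p_0\|\hat q_T)\le\KL(p_T\|\gamma_n)&+\frac12\sum_{k=1}^N\Big(\int_{t_{k-1}}^{t_k}J\,dt-v^2J(t_k)\Big)\\
&+\frac12\sum_{k=1}^N\E|ws_k-vS_{t_k}|^2.
\end{align*}

By \eqref{J} and $v^2\ge h-h^2/2$, the $k$th bracket is at most $h(J(t_{k-1})-J(t_k))+h^2\bar J$. So the first sum telescopes, and it contributes at most $h\bar J(1+T)/2$.

For the second sum, $w^2=4\tanh(h/4)\le h$ and $w-v=w(1-e^{-h/2})/2$, so $(w-v)^2\le h^2/8$. Hence
\[
\tfrac12\E|ws_k-vS_{t_k}|^2\le h\,\E|s_k-S_{t_k}|^2+h^2\bar J/8.
\]
This sum contributes at most $T\epsilon_0^2+hT\bar J/8$, which proves the first assertion.

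Finally, $p_T$ is a mixture of Gaussians with covariance $(1-e^{-T})I_n$. For $T\ge1$, convexity of relative entropy gives
\[
\KL(p_T\|\gamma_n)\le\tfrac12\big((M_2-n)e^{-T}-n\log(1-e^{-T})\big)\le(M_2+n)e^{-T}.
\]
\eop

\section{Necessity of the Changes in the Statements}\label{app:ex}
These examples support Remarks \ref{r:center} and \ref{r:T} and are not used in the proofs. We omit the additive constant in $g$ that normalizes $p_0$.

\paragraph{The center of the tail condition}
Let $n=1$, $x_0=M>0$ and $g(y)=\big(M^2-(M-y)_+^2\big)_+$. Then $g\ge0=g(0)$ and $|g'(y)|\le2|y-x_0|$. So the printed gradient bound at $x=x_0$ does not depend on $M$. At $(t,x)=(\frac12,M)$ the posterior density is proportional to $1$ on $[0,M]$, and to at most $e^{-\mathrm{dist}(y,[0,M])^2}$ elsewhere. Thus $\av Y=M/2+O(1)$, and \eqref{kernel} gives $\bar q'(\frac12,M)=M+O(1)$.

\paragraph{The shift $tb$}
Example 3.4 of \cite{MWXY} provides $g_0\ge0$ on $\R$, vanishing near some point $x_0$, with $|g_0''|\le2$ and $\bar q_0''(\frac12,\cdot)$ unbounded. Let $g(y)=g_0(y)+by$. At $x=x_0+b$ the printed Hessian bound does not depend on $b$. By \eqref{galileo}, however, $\bar q''(\frac12,x)=\bar q_0''(\frac12,x_0+b/2)$, which is unbounded in $b$.

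\paragraph{The term containing $|b|$}
For $g(y)=|y|^2/2+b\cdot y$ and $x_0=0$, we have $\partial_t\nabla\bar q=-(x+b)/(1+t)^2$. This is unbounded in $b$ both at $x=b$ and at $x=tb$.

\paragraph{Dependence on $T$}
Fix $n$. Take $p_0=\gamma_n$, $s(t,x)=-x\mathbf 1_{\{|x|\le R\}}$ and $T=N=\lceil e^{2R^2/5}\rceil$, and let $R\to\infty$. Then $T/N=1$, and Assumption \ref{a:score} holds with $T\epsilon_0^2\to0$. The noise in \eqref{scheme} has variance $e-1>3/2$. So for large $R$, each step lands in $\{|x|>R\}$ with conditional probability at least $e^{-R^2/3}$, and some step does so with probability tending to $1$.

In that region the update is $x\mapsto e^{1/2}x+\sqrt{e-1}\,\mu$. The chain never returns if the subsequent noises $\mu^{(1)},\mu^{(2)},\dots$ satisfy
\[
\sqrt{e-1}\sum_{j\ge1}e^{-j/2}|\mu^{(j)}|<(1-e^{-1/2})R,
\]
and this event also has probability tending to $1$. Hence $\hat q_T\{|x|\le R\}\to0$ and $\KL(p_0\|\hat q_T)\to\infty$. The constant $C$ in Remark \ref{r:T} therefore cannot be independent of $T$.

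\end{document}
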